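\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\des}{\mathrm{des}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{\bf Identifiability of confounded nonlinear gene networks from partial Perturb-seq screens with unknown guide efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturb-seq measures the transcriptomes of single cells after CRISPR perturbation, and its guides can serve as instruments for learning causal gene networks under unobserved confounding. Park and Li (2026) proved that the network is identifiable when regulation is log-linear, each guide has the same effect in every cell, and every gene is perturbed. They left partial perturbation open. Here, we remove all three restrictions and describe exactly the models that are compatible with the counts. Mechanisms may be nonlinear and may interact with the confounders, provided they are tame, as Hill functions, splines and standard neural networks are. Guide efficiency may vary between cells according to an unknown law. If $q$ genes are unperturbed, the compatible models form at most $q!$ explicit families, and all members of a family agree on every intervention on the perturbed genes. The bound $q!$ is attained. Thus these interventions can always be predicted when one gene is left unperturbed, but not always when two are, unless their causal order is known. When $q=0$, the directed acyclic graph (DAG), the mechanisms and the efficiency laws are all identified. The results hold for every disturbance law with full support and use no genericity or completeness condition.
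\end{abstract}

\section{Introduction}

Determining which genes regulate which others, and by what quantitative law, is a basic goal of genomics. Perturb-seq pairs pooled CRISPR perturbations with single-cell RNA sequencing and supplies interventional data for this task on a large scale \citep{dixit,replogle}. The usual target is a DAG whose nodes are true expression levels and whose edges are direct regulatory effects.

On the statistical side, many procedures for learning DAGs from interventions assume that all common causes are measured \citep{hauser}. Linear models allow this assumption to be dropped, because interventions then act as instrumental variables \citep{hyttinen,backshift,grivet}. For Perturb-seq counts, \citet[Theorems 1 and 2]{park} identify the ancestors, parents and edge coefficients of every gene in a confounded log-linear model with a Poisson or negative binomial measurement layer. \citet{zhang} treat a latent linear Gaussian model in which a guide may also change the coefficients of its target, and show that perturbing every gene is necessary in the worst case. \citet{ni} allows linear mixing of the latent variables and shows that total-effect directions remain identifiable under partial coverage.

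Less is known beyond linearity. \citet{pabm} recover parents nonparametrically, but need recorded proxies that make non-parents conditionally independent of the response. \citet{hou} identify a graphical target that allows for latent variables and selection, using an intervention on every variable. In econometrics, nonparametric instrumental regression rests on completeness \citep{newey}, which a binary instrument cannot supply for a continuous treatment. \citet{torgovitsky} and \citet{dhf} showed that a binary instrument can nevertheless suffice if it preserves the ranks of the treatment and the two treatment distribution functions meet. See \citet{gunsilius} and \citet{div} for further results, and \citet{ishihara} for bounds without the meeting condition. All of these take the causal direction as given. Moreover, a knockdown of random strength does not preserve ranks, and in the model below the two distribution functions never meet.

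In this paper, we determine what a Perturb-seq screen identifies when the mechanisms are nonlinear, the guide efficiencies are random, and an arbitrary subset of the measured genes is perturbed. Theorem~\ref{thm:main} describes all compatible models. It answers, for this class, the question on partial intervention raised in the discussion of \citet{park}. When every gene is perturbed it identifies the entire model, and its log-linear case gives the identification statement of Park and Li without their assumptions (A1) and (A1$'$) on the confounders.

The main tool is Lemma~\ref{lem:key}. A guide moves its target in one direction only, and a tame function is eventually monotone along every line. Hence a wrong mechanism produces, in one tail, a discrepancy of constant sign that no confounder distribution can cancel. We also construct a consistent estimator and give examples showing what fails without the main assumptions.

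\section{A statistical framework for partial Perturb-seq screens}

\subsection{Motivation: saturation, guide heterogeneity and unperturbed genes}

Regulation saturates, some cells escape the guide they carry \citep{papalexi}, and a screen usually measures more genes than it perturbs. Saturation alone can create false edges in a log-linear analysis. Let $Z_j$ be log expression, let $D_j$ indicate the guide for gene $j$, and consider the chain
\[
Z_1=E_1-D_1,\qquad Z_2=Z_1+E_2-2D_2,\qquad Z_3=\log(1+e^{Z_2})+E_3-D_3,
\]
with independent Gaussian $E_j$ satisfying $\E e^{E_j}=1$. The log mean expressions are $\eta_1=-D_1$, $\eta_2=-D_1-2D_2$ and $\eta_3=\log(1+e^{\eta_2})-D_3$. The second-stage regression of \citet{park} fits $\eta_3$ on $(1,D_3,\eta_1,\eta_2)$ exactly over the four conditions. It assigns to the absent edge $1\to3$ the coefficient
\[
\tfrac12\log\frac{1+e^{-2}}2-\log\frac{1+e^{-1}}2\approx0.097 .
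\]
We therefore work with the full distribution of the counts.

\subsection{Observed data and DAG notation}

For each cell we observe counts $Y=(Y_1,\dots,Y_p)$, covariates $X$, a sequencing depth $\ell>0$ and a label $D\in\{0,1,\dots,K\}$. The label $0$ denotes a control cell. Guide $g\in[K]=\{1,\dots,K\}$ acts on one gene $t(g)$. The set $I=t([K])$ of perturbed genes is known, although the map $t$ need not be. We write $J=[p]\setminus I$ and $q=|J|$.

Everything below is conditional on a value of $(X,\ell)$ at which every label has positive probability. All components of the model may depend on this value in an arbitrary way, and we omit it from the notation. The \emph{data} are the $K+1$ laws of $Y$ given $D=g$.

For a DAG $G$ on $[p]$, let $\pa(j)$, $\anc(j)$ and $\des(j)$ be the parents, ancestors and descendants of $j$. A \emph{sink} is a gene without children. A \emph{causal ordering} lists every gene after its parents. An ordering $\omega$ of $J$ is \emph{compatible} with $G$ if some causal ordering extends it.

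\subsection{Measurement model and nonlinear structural equations}

As in \citet{sarkar} and \citet{park}, the counts satisfy
\begin{equation}\label{eq:meas}
Y_j\mid\lambda\ \stackrel{ind}{\sim}\ \mathrm{Poisson}(\ell\lambda_j),\qquad \lambda_j=\mu_jR_j .
\end{equation}
Here $\mu_j$ is the true expression level. The $R_j$ are independent of each other and of all structural variables, and are Gamma distributed with mean one and variance $\phi_j\ge0$. Thus $\phi_j=0$ is the Poisson model and $\phi_j>0$ the negative binomial model.

The log expression levels $Z_j=\log\mu_j$ satisfy
\begin{equation}\label{eq:sem}
Z_j=f_j(Z_{\pa(j)},E_j)+S\cdot 1\{D\neq0,\ t(D)=j\},\qquad j\in[p].
\end{equation}
The disturbance $E_j$ is an arbitrary function of the unobserved confounders $U$ and of gene-specific noise, so the coordinates of $E$ may be dependent. The variable $S$ is the log fold change that the guide achieves in the cell. The model of Park and Li is the case
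\begin{equation}\label{eq:lin}
f_j(z,e)=\sum_{k\in\pa(j)}\theta_{jk}z_k+e,\qquad
E_j=\theta_{j0}+\beta_j^\top X+\gamma_j^\top U+\epsilon_j,
\end{equation}
with $I=[p]$ and $S$ equal to a nonzero constant for each guide.

For $s\in\R^I$, extended by zeros on $J$, let $\Psi(e,s)$ be the solution of $z_j=f_j(z_{\pa(j)},e_j)+s_j$, $j\in[p]$. We call the law of the random function $s\mapsto\Psi(E,s)$ the \emph{response law}. It determines the outcome of every dose and combination of guides. It also determines the outcome of clamping any set of perturbed genes, since clamping amounts to choosing the unique $s$ supported on that set that yields the prescribed values. In particular, it determines whether $k\in I$ affects $j$ when all other perturbed genes are held fixed.

\section{Identifiability of the Nonlinear Causal Network}

Fix an o-minimal expansion of the real field that contains the exponential function, for example $\R_{\mathrm{an},\exp}$ \citep{dmm}. We call a function \emph{tame} if it is definable in this structure. Every function built in finitely many steps from real constants, arithmetic, $\exp$, $\log$ and case distinctions by inequalities is tame. This includes Hill functions, splines with finitely many knots, and ReLU, logistic or softplus networks of any size. We use two facts \citep[Chapters 1 and 3]{vdd}.
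\begin{enumerate}
\item[(T1)] Tameness is preserved by composition, by fixing arguments, and by inverting a function that is bijective in one argument.
\item[(T2)] For a tame $h:\R\to\R$, finitely many points cut $\R$ into open intervals on each of which $h$ is constant or strictly monotone.
\end{enumerate}

\begin{assumption}[Mechanisms]\label{a:mech}
Each $f_j$ is continuous and tame, and $e\mapsto f_j(z,e)$ is an increasing bijection of $\R$ for every $z$. For each $k\in\pa(j)$, $f_j$ depends on $z_k$.
\end{assumption}

\begin{assumption}[Confounders]\label{a:conf}
$E$ is independent of $D$. Its law $Q$ has full support, that is, it charges every nonempty open subset of $\R^p$.
\end{assumption}

\begin{assumption}[Guide efficiency]\label{a:guide}
Given $D=g\ge1$, the variable $S$ is independent of $E$. Its law $\nu_g$ is \emph{one-sided}, meaning concentrated on $(-\infty,0]$ or on $[0,\infty)$, and is not the point mass at $0$.
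\end{assumption}

The last sentence of Assumption~\ref{a:mech} only defines the graph. Mechanisms need not be monotone in the parents, and effects along different paths may cancel. The law $Q$ need not have a density or moments. The law $\nu_g$ may have an atom at zero, which represents escaping cells.

A \emph{model} is a tuple $M=(G,f,Q,t,\nu,\phi)$ satisfying these assumptions, with the given set $I$. A feature is \emph{identified} if it is the same in all models that generate the same data. We first recover the causal ordering. All proofs are in the Supplementary Material below.

\begin{thm}[Identifiability of orderings, ancestors and guide effects]\label{thm:order}
Let $M$ and $M'$ generate the same data, and let $\omega$ be an ordering of $J$ compatible with both graphs. Then $t=t'$, $\nu_g=\nu'_g$ for all $g$, and the graphs have a common causal ordering that extends $\omega$. If $q=0$, then $\anc(j)$ and $\des(j)$ are identified for every $j$.
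\end{thm}

To recover the mechanisms we must separate biological variation from overdispersion.

\begin{assumption}[Dispersions]\label{a:disp}
Either $\phi$ is known, or all models considered satisfy $\E[\mu_j^{-a}\mid D=0]<\infty$ for every $j$ and $0<a<1/\phi_j$, where $1/0=\infty$.
\end{assumption}

Let $r_j(z)$ be the \emph{residual} of gene $j$, the unique $e$ with $f_j(z_{\pa(j)},e)=z_j$. The functions $r_j$ and $f_j$ determine each other. The following operation mixes into each residual the residuals of earlier unperturbed genes.

\begin{defn}[Rewriting]\label{def:rew}
Take a causal ordering $\pi$ of $M$, and let $J_j$ be the set of unperturbed genes that precede $j$ in $\pi$. For each $j$, choose a continuous tame function $\kappa_j(e_{J_j},e_j)$ that is an increasing bijection of $\R$ in $e_j$. The \emph{rewriting} of $M$ along $\pi$ has residuals and disturbances
\[
r'_j(z)=\kappa_j\big(r_{J_j}(z),r_j(z)\big),\qquad E'_j=\kappa_j(E_{J_j},E_j),
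\]
and the same $t$, $\nu$ and $\phi$. Its graph has an edge $k\to j$, $k\ne j$, when $r'_j$ depends on $z_k$.
\end{defn}

Our main result states that rewriting and reordering the unperturbed genes are the only sources of ambiguity.

\begin{thm}[The set of compatible models]\label{thm:main}
Let Assumptions~\ref{a:mech}--\ref{a:disp} hold.
\begin{enumerate}
\item[(i)] Every rewriting of $M$ is a model with the same data and the same response law as $M$.
\item[(ii)] If $M'$ generates the same data as $M$, and an ordering $\omega$ of $J$ is compatible with both graphs, then $M'$ is a rewriting of $M$ along a causal ordering that extends $\omega$.
\item[(iii)] The models that generate given data therefore form a union of at most $q!$ families, one for each ordering $\omega$ of $J$ that occurs. Each family consists of the rewritings of any one of its members along causal orderings extending $\omega$. The data are consistent with at most $q!$ response laws.
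\item[(iv)] For every $p$ and every nonempty $I$, there are data consistent with exactly $q!$ response laws. These give $q!$ different distributions of $\Psi(E,s)$ for one fixed $s$.
\end{enumerate}
\end{thm}

The units of a disturbance are arbitrary. We say that $f_j$ is identified \emph{up to scale} if any two compatible models satisfy $f'_j(z,\kappa_j(e))=f_j(z,e)$ for an increasing bijection $\kappa_j$ of $\R$. This implies that $\pa(j)$ is identified.

\begin{cor}[Identifiability of the parents and mechanisms]\label{cor:full}
Suppose that every gene is perturbed.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a:mech}--\ref{a:disp}, $G$, $t$, $\nu$ and $\phi$ are identified. All $f_j$ are identified up to scale, and $Q$ up to the same changes of scale.
\item[(b)] Within the log-linear class \eqref{eq:lin}, the coefficients $\theta_{jk}$ are identified even without full support and without Assumption~\ref{a:disp}.
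\end{enumerate}
\end{cor}

Part (b) is the identification statement in Theorem 2 of \citet{park}. It does not require $U$ to be independent of $X$, or linear in $X$ with an independent error, and it does not require the counts to have a mean. It does use the overlap in $(X,\ell)$ assumed in Section 2.2, and it makes no claim about their quasi-likelihood estimator.

\begin{cor}[Identifiability under partial perturbation]\label{cor:partial}
Let Assumptions~\ref{a:mech}--\ref{a:disp} hold, and let $q\ge1$.
\begin{enumerate}
\item[(a)] The response law is identified, with no prior knowledge of any ordering, if in the true graph no unperturbed gene is an ancestor of another. This always holds when $q=1$. The response law is also identified if no unperturbed gene has a perturbed ancestor.
\item[(b)] Suppose that a compatible ordering $\omega$ of $J$ is known, and let $u$ be its first gene. Then the response law is identified. Moreover, $f_j$ is identified up to scale if and only if $j\in\anc(u)\cup\{u\}$.
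\end{enumerate}
\end{cor}

\begin{rmk}[Remarks on invalid guides]
Suppose that each gene in $I$ has several guides with known intended target. It then suffices that a strict majority of the guides for each gene obey the model. The others may have arbitrary off-target effects or confounded assignment. Indeed, any two such models share a valid guide for every gene in $I$, and the theorems apply to these guides. This is the majority argument of \citet{kang}.
\end{rmk}

\section{Network Estimation Based on Finite Samples}

Tame functions approximate every continuous function on compact sets, and Example~\ref{ex:per} below shows that identification fails for continuous mechanisms. One might therefore suspect that Theorem~\ref{thm:main} has no finite-sample consequences. We show that a search in order of complexity is consistent, following the idea of \citet{lecam}.

Assume that $\phi$ and a compatible ordering $\omega$ of $J$ are known. Let $\mathcal F_1,\mathcal F_2,\dots$ be families of mechanism vectors satisfying Assumption~\ref{a:mech}, one of which contains the true $f$. Each family is compact under locally uniform convergence, and its members share one graph compatible with $\omega$. For example, take $f_j(z,e)=m_j(z)+e$ with $m_j$ a neural network of fixed architecture and weights in $[-b,b]$. For each edge $k\to j$, require $m_j$ to vary by at least $1/b$ along some segment in direction $k$ within $[-b,b]^p$. Countably many such families cover all networks with the chosen activation.

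A \emph{candidate} consists of some $f\in\mathcal F_m$, any law $Q$, any map $t$ onto $I$, and any one-sided laws $\nu_g$. Let $p_g$ be its count probabilities in condition $g$. Let $\hat p_g$ be the empirical frequencies from $n$ independent cells in that condition. We accept the candidate if
\[
\max_{0\le g\le K}\ \sup_y\ |\hat p_g(y)-p_g(y)|\le n^{-1/3}.
\]
Let $\hat M_n$ be any accepted candidate from the first family that has one.

\begin{thm}[Consistency]\label{thm:est}
With probability one, $\hat M_n$ exists for all large $n$, and for every $s\in\R^I$ the law of $\Psi(E,s)$ under $\hat M_n$ converges weakly to the true law. If $q=0$, then with probability one the graph of $\hat M_n$ equals $G$ for all large $n$.
\end{thm}

\section{Examples on the Role of the Assumptions}

Each example gives two systems with the same data. Unless stated otherwise, every gene has one guide with $S\equiv-1$, the dispersions are zero, and the $E_j$ are independent standard normal.

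\begin{ex}[Two unperturbed genes]\label{ex:two}
Let $p=3$, $I=\{1\}$ and $Z_1=E_1$ in the control condition. Let $(\xi_2,\xi_3)$ be normal with mean zero, unit variances and correlation $1/2$, independent of $E_1$. Compare
\begin{align*}
M:&\quad Z_2=E_2,\quad Z_3=Z_1Z_2+E_3,&&(E_2,E_3)=(\xi_2,\ \xi_3-E_1\xi_2),\\
M':&\quad Z_3=E'_3,\quad Z_2=Z_1Z_3+E'_2,&&(E'_2,E'_3)=(\xi_2-E_1\xi_3,\ \xi_3).
\end{align*}
Both give $(Z_2,Z_3)=(\xi_2,\xi_3)$ in control cells. Under the guide they give $(\xi_2,\xi_3-\xi_2)$ and $(\xi_2-\xi_3,\xi_3)$. Both vectors are normal with unit variances and correlation $-1/2$, and are independent of $Z_1$. Yet gene 1 regulates only gene 3 in $M$ and only gene 2 in $M'$. At $s=-2$ the variances are $(1,3)$ in $M$ and $(3,1)$ in $M'$.
\end{ex}

\begin{ex}[Mechanisms that are not tame]\label{ex:per}
For $p=2$, the empty graph generates the same data as $Z_2=\sin(2\pi Z_1)+E'_2$ with $E'_2=E_2-\sin(2\pi E_1)$. This is the periodicity obstruction that arises for discrete instruments in \citet{dhf}.
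\end{ex}

\begin{ex}[Efficiency that depends on the disturbances]\label{ex:eff}
Start again from the empty graph on two genes. Put $h(z)=(z+1/2)^2$, and consider $Z_2=h(Z_1)+E'_2$ with $E'_2=E_2-h(E_1)$. Let guide 1 have $S=-(1+2E_1)$ if $T>\exp(-E_1-1/2)$ and $S=0$ otherwise, where $T$ is an independent uniform variable on $(0,1)$. Then $S\le0$ and $h(E_1+S)=h(E_1)$, so $Z_2=E_2$ under guide 1. This is the reflection coupling of two normal laws. If $\rho$ is the standard normal density, $E_1+S$ has density $\rho(x)e^{-x-1/2}=\rho(x+1)$ for $x>-1/2$, and $\rho(x)+\rho(-1-x)-\rho(-x)=\rho(x+1)$ for $x<-1/2$. The two systems thus have the same data.
\end{ex}

\begin{ex}[Two disturbances in one equation]\label{ex:index}
Let $Z_1=E_1$, $Z_2=Z_1+E_2$ and $Z_3=Z_1+Z_2+E_3$, and give guide 2 the effect $S\equiv-2$. Replace the last equation by
\[
Z_3=Z_2+(E_1+E_3)+b\big(Z_2-(E_1+E_2)\big),\qquad b(x)=x(x+2).
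\]
Since $b(0)=b(-2)=0$ and $b(-1)=-1$, the value of $Z$ is unchanged in all four conditions, but the edge $1\to3$ has disappeared. The argument of $b$ can be read as an unmeasured gene mediating the effect of gene 2 on gene 3.
\end{ex}

\begin{ex}[Unrestricted dispersions]\label{ex:disp}
Let $A_1,A_2$ be logarithms of independent standard exponential variables, let $N$ be independent standard normal, and put $m(z)=z^2+z$. In $M$, take $\phi=(1,0)$ with $\log R_1=A_2$, and
\[
E_1=A_1,\qquad f_2(z,e)=m(z)+e,\qquad E_2=A_1+N-m(A_1).
\]
In $M'$, take $\phi'=(0,0)$ and
\[
E'_1=A_1+A_2,\qquad f'_2(z,e)=m(z)/2+e,\qquad E'_2=A_1+N-m(E'_1)/2 .
\]
The vector $\log\lambda$ is the same in both models in control cells and under guide 2. Since $m(z-1)-m(z)=-2z$, under guide 1 it equals $(A_1+A_2-1,\,N-A_1)$ in $M$ and $(A_1+A_2-1,\,N-A_2)$ in $M'$. These have the same law, so $f_2$ is not identified without Assumption~\ref{a:disp}.
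\end{ex}

\section{Discussion}

We have described all tame nonlinear networks that are compatible with a Perturb-seq screen under hidden confounding and unknown guide efficiency. The description has a consequence for design. To predict interventions on the perturbed genes, the intermediate genes need not be perturbed. It is enough to measure them and to know their order. Examples~\ref{ex:two} and~\ref{ex:index} show that neither requirement can simply be dropped.

Several limitations remain. The graph is acyclic, and each gene has a single scalar disturbance. Efficiency may not depend on the hidden cell state. In particular, we do not cover the changes of coefficients and noise covariance that \citet{zhang} allow in the linear Gaussian case. Corollary~\ref{cor:partial}(a) gives sufficient conditions only, and we do not know which graphs guarantee a unique response law. Finally, the estimator comes with no rate or efficient algorithm, and we report no numerical experiments.

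\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminary results}

Let $P_g$ be the law of $Z$ in condition $g$. Write $Z^0=\Psi(E,0)$ and $L=\log\lambda$, and let $\mathbf 1_j$ be the $j$th unit vector. If guide $g$ targets $k$, we realize condition $g$ as $Z=\Psi(E,S\mathbf 1_k)$ with $S\sim\nu_g$ independent of $E$. Then $Z_k=Z^0_k+S$, the other non-descendants of $k$ keep their values in $Z^0$, and $r_i(Z)=E_i$ for all $i\ne k$.

We record a fact about inverses. Suppose that $F^n(z,e)\to F(z,e)$ locally uniformly, where all these functions are continuous and are increasing bijections of $\R$ in $e$. Let $(z^n,y^n)\to(z,y)$ and $F(z,e)=y$. For every $\delta>0$ we have $F^n(z^n,e-\delta)<y^n<F^n(z^n,e+\delta)$ for large $n$. Hence the inverses in $e$ are jointly continuous and converge locally uniformly. In particular, by (T1), $r=(r_1,\dots,r_p)$ is a tame homeomorphism of $\R^p$ with inverse $\Psi(\cdot,0)$, and $P_0$ has full support.

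The first part of the next lemma is the classical identifiability of Poisson mixtures \citep{teicher}.

\begin{lem}[From counts to latent laws]\label{lem:count}
\begin{enumerate}
\item[(a)] In each condition, the law of $Y$ determines the law of $L$. The characteristic function of $\log R$ has no zeros.
\item[(b)] Under Assumption~\ref{a:disp}, the data determine $\phi$ and $P_0,\dots,P_K$.
\item[(c)] Fix $\phi$. If the count probabilities generated by $Z^n$ converge pointwise to those generated by $Z$, then $Z^n\to Z$ in distribution.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $a\in[0,\ell]^p$ we have $\E\prod_j(1-a_j/\ell)^{Y_j}=\E e^{-a^\top\lambda}$. The Laplace transform is analytic on $(0,\infty)^p$, so its values on this cube determine the law of $\lambda$. For $\phi_j>0$, the characteristic function of $\log R_j$ is $\phi_j^{ix}\Gamma(1/\phi_j+ix)/\Gamma(1/\phi_j)$, which has no zeros.

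(b) For $a>0$, $\E R_j^{-a}$ is finite exactly when $a<1/\phi_j$. If $\phi$ is unknown, Assumption~\ref{a:disp} therefore gives $1/\phi_j=\sup\{a\ge0:\E[\lambda_j^{-a}\mid D=0]<\infty\}$. Since $L=Z+\log R$, dividing characteristic functions yields $P_g$.

(c) By Scheff\'e's lemma the count laws converge in total variation, so the Laplace transforms of $\lambda^n$ converge on $[0,\ell]^p$. The limit is continuous at zero, so the laws of $\lambda^n$ are tight on $[0,\infty)^p$. By the argument in (a), every weak limit is the law of $\lambda$. This law is concentrated on $(0,\infty)^p$, so $L^n\to L$ in distribution. Now divide characteristic functions.
\end{proof}

\begin{lem}[One-sided deconvolution]\label{lem:eff}
Let $S$ and $S'$ have one-sided laws and be independent of a real variable $A$, with $\Prob(S\ne0)>0$. Then $A+S$ and $A$ have different laws. If $A+S\eqd A+S'$, then $S\eqd S'$.
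\end{lem}

\begin{proof}
The number $\E\arctan(A+S)-\E\arctan A$ is nonzero and has the sign of $S$. This proves the first claim. It also shows that if $A+S\eqd A+S'$, then $S$ and $S'$ lie on the same side of zero, say both are nonnegative. The function $\zeta\mapsto\E e^{i\zeta S}-\E e^{i\zeta S'}$ is then continuous on the closed upper half-plane and holomorphic in its interior. It vanishes on a real interval around zero, where the characteristic function of $A$ is nonzero. By Schwarz reflection and the identity theorem it vanishes everywhere.
\end{proof}

\section{A rigidity lemma for one-sided perturbations}

\begin{lem}\label{lem:key}
Let $(A,V,W)$ have full support in $\R\times\R^d\times\R$, where $d\ge0$. Let $S$ be independent of it, with a one-sided law and $\Prob(S\neq0)>0$. Let $H(a,v,w)$ be continuous, tame and strictly increasing in $w$. If
\begin{equation}\label{eq:key}
\big(A+S,\ V,\ H(A+S,V,W)\big)\ \eqd\ \big(A+S,\ V,\ H(A,V,W)\big),
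\end{equation}
then $H$ does not depend on $a$.
\end{lem}

\begin{proof}
Replacing $a$ by $-a$ if necessary, assume $S\le0$. Fix $s>0$ with $-s$ in the support of $S$. Suppose that, for some fixed $w$, the set $O$ of all $v$ for which $H(\cdot,v,w)$ is not constant is nonempty. This set is open.

\emph{Step 1: a region of monotonicity.} Let $v\in O$. By (T2) and continuity, there is a last interval on which $H(\cdot,v,w)$ is strictly monotone, and the function is constant to its right. Let $\sigma\in\{-1,1\}$ be its direction on this interval, and let $b$ be a rational point of the interval. Then, for some integer $n\ge1$,
\begin{equation}\label{eq:mono}
\begin{gathered}
\sigma H(\cdot,v,w)\text{ is nondecreasing on }[b,\infty),\\
\sigma H(b+s,v,w)\ge\sigma H(b,v,w)+1/n .
\end{gathered}
\end{equation}
For fixed $(\sigma,b,n)$, the set of $v$ satisfying \eqref{eq:mono} is closed. Countably many such sets cover $O$. By Baire's theorem there are a triple $(\sigma,b,n)$ and an open ball $B$ such that \eqref{eq:mono} holds for all $v\in B$. When $d=0$, the ball is the single point of $\R^0$.

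\emph{Step 2: two nested events of equal probability.} Let $\mathcal E=\{A+S\ge b,\ V\in B\}$. Apply \eqref{eq:key} to the Borel set
\[
\{(x,v,y):\ x\ge b,\ v\in B,\ \sigma y\le\sigma H(x,v,w)\}.
\]
Since $H$ is strictly increasing in its last argument, the two events
\[
\mathcal E_1=\mathcal E\cap\{\sigma W\le\sigma w\},\qquad
\mathcal E_2=\mathcal E\cap\{\sigma H(A,V,W)\le\sigma H(A+S,V,w)\}
\]
have the same probability. On $\mathcal E$ we have $A\ge A+S\ge b$, so $\sigma H(A+S,V,w)\le\sigma H(A,V,w)$ by \eqref{eq:mono}. On $\mathcal E_2$ it follows that $\sigma H(A,V,W)\le\sigma H(A,V,w)$, that is, $\sigma W\le\sigma w$. Thus $\mathcal E_2\subset\mathcal E_1$ almost surely, and $\Prob(\mathcal E_1\setminus\mathcal E_2)=0$.

\emph{Step 3: contradiction.} The event $\mathcal E_1\setminus\mathcal E_2$ occurs whenever $(A,V,W,S)$ lies in the open set
\[
\{(a,v,w',s'):\ a+s'>b,\ v\in B,\ \sigma w'<\sigma w,\ \sigma H(a,v,w')>\sigma H(a+s',v,w)\}.
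\]
Fix $v\in B$. By \eqref{eq:mono} and continuity, this set contains $(b+s+\delta,\,v,\,w-\sigma\delta,\,-s)$ for small $\delta>0$. By independence and full support, this point lies in the support of $(A,V,W,S)$. Hence $\Prob(\mathcal E_1\setminus\mathcal E_2)>0$, a contradiction.
\end{proof}

\section{Identification of the causal ordering}

We remove sinks one at a time, as in the search of \citet{park}. Passing to the first child of a gene avoids path cancellation. This device is related to their exclusive directed paths and also appears in \citet{mazaheri}.

\begin{lem}[Detecting perturbed sinks]\label{lem:sink}
Let $g$ be a guide, $j$ a gene, and $\nu$ a one-sided law other than the point mass at zero. The following are equivalent.
\begin{enumerate}
\item[(a)] $t(g)=j$, the gene $j$ is a sink, and $\nu_g=\nu$.
\item[(b)] The law of $L$ under guide $g$ is obtained from its control law by adding an independent variable with law $\nu$ to coordinate $j$.
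\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:count}(a), statement (b) holds for $L$ if and only if it holds for $Z$. Clearly (a) implies it for $Z$.

Conversely, assume (b) for $Z$. By Lemma~\ref{lem:eff} the guide changes the marginal law of $Z_{t(g)}$, so $t(g)=j$. The same lemma gives $\nu_g=\nu$. Suppose that $j$ has a child, and let $m$ be its first child in some causal ordering. Then no parent of $m$ is a descendant of $j$. Put
\[
A=Z^0_j,\qquad V=Z^0_{\pa(m)\setminus\{j\}},\qquad W=E_m .
\]
The map $z\mapsto(z_{-m},r_m(z))$ is a homeomorphism of $\R^p$, so $(A,V,W)$ has full support. Under guide $g$,
\[
(Z_j,\ Z_{\pa(m)\setminus\{j\}},\ Z_m)=\big(A+S,\ V,\ f_m(A+S,V,W)\big).
\]
By (b), this vector has the law of $(A+S,V,f_m(A,V,W))$. Lemma~\ref{lem:key} shows that $f_m$ does not depend on $z_j$, contrary to Assumption~\ref{a:mech}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
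By Lemma~\ref{lem:count}(a), the two models have the same laws of $L$. We use induction on $p$, the case $p=0$ being empty. Take causal orderings $\pi$ of $M$ and $\pi'$ of $M'$ that extend $\omega$.

Suppose that the last gene $j$ of $\pi$ is perturbed. Apply Lemma~\ref{lem:sink} in both models to any guide $g$ with $t(g)=j$. It shows that $j$ is a sink of $M'$, that $t'(g)=j$, and that $\nu'_g=\nu_g$. Since $j$ is a sink of $M'$, the same argument shows that $t'(g)=j$ implies $t(g)=j$. The case in which the last gene of $\pi'$ is perturbed is symmetric. In the remaining case, both orderings end with the last gene $j$ of $\omega$, which no guide targets.

In every case we have a common sink $j$ that is either perturbed or last in $\omega$. The guides that target it, and their efficiency laws, agree in the two models. Delete $j$ and these guides. What remains are two models on $p-1$ genes with the same data, both compatible with the restriction of $\omega$. Apply the induction hypothesis and append $j$ to the common ordering.

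If $q=0$, we may always delete the last gene of $\pi$. Hence every causal ordering of $M$ is one of $M'$, and conversely by symmetry. Finally, $k\in\anc(j)$ if and only if $k$ precedes $j$ in every causal ordering.
\end{proof}

\section{Identification of the set of compatible models}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Number the genes according to $\pi$. The function $r'_j$ is continuous and tame, depends only on $z_1,\dots,z_j$, and is an increasing bijection in $z_j$. Its inverse in $z_j$ is thus a mechanism satisfying Assumption~\ref{a:mech}. The triangular map $\kappa=(\kappa_1,\dots,\kappa_p)$ is a homeomorphism, so $E'=\kappa(E)$ has full support.

Let $z=\Psi(e,s)$ with $s\in\R^I$. Then $r_j(z_{<j},z_j-s_j)=e_j$ for every $j$. In particular, $r_i(z)=e_i$ for $i\in J$. Hence
\[
r'_j(z_{<j},z_j-s_j)=\kappa_j\big(r_{J_j}(z),e_j\big)=\kappa_j(e_{J_j},e_j)\qquad\text{for all }j .
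\]
This says that $\Psi'(\kappa(e),s)=\Psi(e,s)$. The response laws therefore agree, and so do all $P_g$ and the data. Assumption~\ref{a:disp} involves only $P_0$ and $\phi$, so it is preserved.

(ii) By Lemma~\ref{lem:count}(b), $\phi=\phi'$ and $P_g=P'_g$ for all $g$. By Theorem~\ref{thm:order}, $t=t'$ and $\nu=\nu'$, and we may number the genes according to a common causal ordering that extends $\omega$. Put $\kappa=r'\circ r^{-1}$. Then $\kappa_j$ is a continuous tame function of $e_1,\dots,e_j$ and an increasing bijection in $e_j$. Since $Q$ and $Q'$ are the images of $P_0$ under $r$ and $r'$, we have $E'\eqd\kappa(E)$. It remains to prove the following claim, which we do by induction on $j$:
\[
\kappa_j\text{ does not depend on }e_k\text{ for any }k\in I\text{ with }k<j .
\]
There is nothing to prove for $j=1$. Fix $j$, such a gene $k$, and a guide $g$ with $t(g)=k$. Let $C=[j-1]\setminus\{k\}$. We compute in both models the law under guide $g$ of the fixed statistic
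\[
T(Z)=\big(Z_k,\ r_C(Z),\ r'_j(Z)\big).
\]

\emph{Computation in $M$.} For $(a,v)\in\R\times\R^C$, let $\zeta(a,v)\in\R^{j-1}$ solve $z_k=a$ and $r_C(z)=v$. Solving these equations recursively shows that $\zeta$ is a tame homeomorphism. Define
\[
H(a,v,w)=r'_j\big(\zeta(a,v),\ f_j(\zeta(a,v),w)\big),\qquad (A,V,W)=(Z^0_k,E_C,E_j).
\]
The function $H$ is continuous, tame and strictly increasing in $w$. The vector $(A,V,W)$ is a homeomorphic image of $(E_1,\dots,E_j)$, so it has full support. In control cells, $Z_{<j}=\zeta(A,V)$ and $T(Z)=(A,V,H(A,V,W))$. Under guide $g$, $Z_{<j}=\zeta(A+S,V)$ and
\[
T(Z)=\big(A+S,\ V,\ H(A+S,V,W)\big).
\]

\emph{Computation in $M'$.} By triangularity and the induction hypothesis, no $\kappa_i$ with $i\in C$ depends on $e_k$. Hence $e_C\mapsto\kappa_C(e)$ is a well-defined triangular homeomorphism, and $r_C(z)$ is a fixed continuous function of $r'_C(z)$. In $M'$, guide $g$ leaves $r'_C(Z)=E'_C$ and $r'_j(Z)=E'_j$ unchanged, and adds to $Z_k$ an independent variable with law $\nu_g$. So the law of $T(Z)$ under guide $g$ is its control law with such a variable added to the first coordinate. Because $P'_0=P_0$, this is the law of
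\[
\big(A+S,\ V,\ H(A,V,W)\big).
\]

Since $P'_g=P_g$, the two computations give \eqref{eq:key}. By Lemma~\ref{lem:key}, $H$ does not depend on $a$. Now $H(a,v,w)=\kappa_j(e)$, where $e_C=v$, $e_j=w$ and $e_k=r_k(\zeta(a,v))$. For fixed $v$, the coordinates of $\zeta(a,v)$ before $k$ do not depend on $a$, so $e_k$ ranges over all of $\R$ as $a$ does. This proves the claim.

(iii) Every model is compatible with at least one ordering of $J$. A rewriting along $\pi$ has $\pi$ as a causal ordering. The statement now follows from (i) and (ii).

(iv) We may assume $q\ge2$ and $1\in I$. Let every guide have $S\equiv-1$. Let the perturbed genes have no parents, with $Z_j=E_j$ independent standard normal in control cells. Fix positive definite $q\times q$ matrices $\Sigma_0$ and $\Sigma_1$.

For each ordering $\omega$ of $J$, there is a unique matrix $B_\omega$ that is lower triangular in the order $\omega$, has positive diagonal, and satisfies $B_\omega\Sigma_0B_\omega^\top=\Sigma_1$. It is the Cholesky factor of $\Sigma_1$ times the inverse of that of $\Sigma_0$, both taken in this order. Its principal logarithm $\Lambda_\omega$ is real and triangular in the same order. Let $\xi\sim N(0,\Sigma_0)$ be independent of $E_I$, and define $M_\omega$ by
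\[
\exp(Z_1\Lambda_\omega)\,Z_J=E_J,\qquad E_J=\exp(E_1\Lambda_\omega)\,\xi .
\]
The matrix $\exp(z\Lambda_\omega)$ is triangular with positive diagonal. Its entries are sums of polynomials times real exponentials in $z$. These equations therefore define mechanisms satisfying Assumption~\ref{a:mech}, with a graph compatible with $\omega$. The vector $E$ has full support, and $Z$ is Gaussian in every condition, so Assumption~\ref{a:disp} holds for any common $\phi$.

In $M_\omega$ we have $\Psi_J(E,s)=\exp(-s_1\Lambda_\omega)\xi$. In every observed condition, $Z_J$ is thus independent of $Z_I$. Its law is $N(0,\Sigma_1)$ under guides for gene 1 and $N(0,\Sigma_0)$ otherwise. Hence all $M_\omega$ generate the same data. At $s=-2\cdot\mathbf 1_1$, the covariance of $Z_J$ is $\Omega_\omega=B_\omega^2\Sigma_0(B_\omega^2)^\top$, which is real analytic in $(\Sigma_0,\Sigma_1)$.

If $\omega\ne\omega'$, some pair of genes is ordered differently by them. Let $\Sigma_0$ and $\Sigma_1$ be the identity apart from correlations $1/2$ and $-1/2$ on this pair. Then $B_\omega$ and $B_{\omega'}$ are the two shears of Example~\ref{ex:two}, and $\Omega_\omega\ne\Omega_{\omega'}$. The parameter set is open and connected, so $\Omega_\omega=\Omega_{\omega'}$ holds only on a null set. For almost every $(\Sigma_0,\Sigma_1)$, all $q!$ matrices $\Omega_\omega$ are therefore distinct.
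\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
(a) When $q=0$, each $J_j$ is empty. Theorem~\ref{thm:main}(ii) gives $r'_j=\kappa_j\circ r_j$ and $E'\eqd(\kappa_j(E_j))_{j\in[p]}$, together with equality of $t$, $\nu$ and $\phi$.

(b) Let $\Theta=(\theta_{jk})$, and let $N$ be an independent standard normal vector. The vector $\tilde Z=L+N$ satisfies \eqref{eq:sem} with the same linear mechanisms and with disturbance
\[
\tilde E=E+(\mathrm{Id}-\Theta)(\log R+N).
\]
This has full support because $\mathrm{Id}-\Theta$ is invertible. By Lemma~\ref{lem:count}(a), the data determine the laws of $\tilde Z$. Apply (a) to the models for $\tilde Z$, with known dispersions zero. It gives
\[
z_j-\sum_k\theta'_{jk}z_k=\kappa_j\Big(z_j-\sum_k\theta_{jk}z_k\Big)\qquad\text{for all }z .
\]
Setting $z_{-j}=0$ shows that $\kappa_j$ is the identity, so $\Theta'=\Theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
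(a) Suppose that no unperturbed gene is an ancestor of another. Given any ordering of $J$, add an edge from each of its genes to the next. A resulting cycle would contain a nontrivial directed path of $G$ from $J$ to $J$, which is impossible. So every ordering of $J$ is compatible with $G$, and Theorem~\ref{thm:main}(i)--(ii) applies to every competing model.

If instead no unperturbed gene has a perturbed ancestor, choose a causal ordering that begins with $J$. Rewrite with $\kappa_u=\Psi_u(\cdot,0)$ for $u\in J$ and $\kappa_j=e_j$ for $j\in I$. In the rewritten model $r'_u(z)=z_u$, so the unperturbed genes have no parents. The first case applies to this model, which has the same data and response law.

(b) The first claim follows from Theorem~\ref{thm:main}(i)--(ii). If $j\in\anc(u)\cup\{u\}$, then $J_j$ is empty in every causal ordering that extends $\omega$. Hence $r'_j=\kappa_j\circ r_j$ in every competing model.

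Otherwise, take a causal ordering that extends $\omega$ and move $\anc(u)\cup\{u\}$ to the front, keeping relative positions. The result is a causal ordering. It still extends $\omega$, because $\anc(u)$ contains no unperturbed gene. Now $u\in J_j$, so we may rewrite with $\kappa_j=e_j+e_u$ and $\kappa_i=e_i$ for $i\ne j$. Since $r$ is onto $\R^p$, the new residual $r_j+r_u$ is not a function of $r_j$.
\end{proof}

\section{Consistency of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Enumerate the count vectors. The Dvoretzky--Kiefer--Wolfowitz inequality states that an empirical distribution function deviates from the true one by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ \citep{massart}. Taking $\varepsilon=n^{-1/3}/2$, the true model is rejected with probability at most $2(K+1)\exp(-n^{1/3}/2)$. By the Borel--Cantelli lemma, it is almost surely accepted for all large $n$. We work on this event.

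The index of the selected family is bounded, and the count probabilities of $\hat M_n$ are within $2n^{-1/3}$ of the true ones. By Lemma~\ref{lem:count}(c), its latent laws $P_g^n$ converge weakly to $P_g$.

Take any subsequence. Pass to a further subsequence along which the family $\mathcal F_m$, the target map and the sides of the efficiency laws are constant, and $f^n\to f^*\in\mathcal F_m$. Then $r^n\to r^*$ and $\Psi^n\to\Psi^*$ locally uniformly. The law $Q^n$ is the image of $P^n_0$ under $r^n$. It therefore converges weakly to the image $Q^*$ of $P_0$ under $r^*$, which has full support.

If guide $g$ targets $k$ along this subsequence, its effect $S^n$ is the difference between the perturbed and control values of $Z_k$. Both sequences are tight, so $S^n$ is tight. Passing to a subsequence again, $\nu^n_g$ converges to a one-sided law $\nu_g^*$.

By the extended continuous mapping theorem, the limiting system $M^*$ has latent laws $P_0,\dots,P_K$. Since $P_g\neq P_0$ by Lemma~\ref{lem:eff}, no $\nu_g^*$ is the point mass at zero. Thus $M^*$ is a model that is compatible with $\omega$ and generates the true data. By Theorem~\ref{thm:main} it has the true response law. Hence $\Psi^n(E^n,s)$ converges in distribution to $\Psi(E,s)$ along the subsequence, for every $s$. If $q=0$, Corollary~\ref{cor:full} shows that the graph of $\mathcal F_m$ is $G$. The original subsequence was arbitrary, so both conclusions hold for the full sequence.
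\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Chen et al.(2024)]{grivet} Chen, L., Li, C., Shen, X. and Pan, W. (2024). Discovery and inference of a causal network with hidden confounding. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem[Chen et al.(2026)]{pabm} Chen, L., Pan, W. and Shen, X. (2026). Proxy-adjusted causal discovery from targeted interventions. arXiv:2609.23897.
\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{dhf} D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.
\bibitem[Dixit et al.(2016)]{dixit} Dixit, A. et al. (2016). Perturb-seq: dissecting molecular circuits with scalable single-cell RNA profiling of pooled genetic screens. \emph{Cell} 167, 1853--1866.
\bibitem[Gunsilius(2026)]{gunsilius} Gunsilius, F. (2026). A condition for the identification of multivariate models with binary instruments, with corrigendum and addendum. arXiv:2607.01429.
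\bibitem[Hauser and B\"uhlmann(2012)]{hauser} Hauser, A. and B\"uhlmann, P. (2012). Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. \emph{J. Mach. Learn. Res.} 13, 2409--2464.
\bibitem[Holovchak et al.(2025)]{div} Holovchak, A., Saengkyongam, S., Meinshausen, N. and Shen, X. (2025). Distributional instrumental variable method. arXiv:2502.07641.
\bibitem[Hou et al.(2026)]{hou} Hou, X., Park, K. and Li, H. (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.
\bibitem[Hyttinen et al.(2012)]{hyttinen} Hyttinen, A., Eberhardt, F. and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. \emph{J. Mach. Learn. Res.} 13, 3387--3439.
\bibitem[Ishihara(2017)]{ishihara} Ishihara, T. (2017). Partial identification of nonseparable models using binary instruments. arXiv:1707.04405.
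\bibitem[Kang et al.(2016)]{kang} Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.} 111, 132--144.
\bibitem[Le Cam and Schwartz(1960)]{lecam} Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31, 140--150.
\bibitem[Massart(1990)]{massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem[Mazaheri et al.(2026)]{mazaheri} Mazaheri, B., Zhang, J. and Uhler, C. (2026). Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816.
\bibitem[Newey and Powell(2003)]{newey} Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.
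\bibitem[Ni(2026)]{ni} Ni, Y. (2026). Instrumental-variable causal representation learning with correlated disturbances. arXiv:2612.16087.
\bibitem[Papalexi et al.(2021)]{papalexi} Papalexi, E. et al. (2021). Characterizing the molecular regulation of inhibitory immune checkpoints with multimodal single-cell screens. \emph{Nat. Genet.} 53, 322--331.
\bibitem[Park and Li(2026)]{park} Park, K. and Li, H. (2026). Confounder-robust causal discovery and inference in Perturb-seq using proxy and instrumental variables. arXiv:2601.01830.
\bibitem[Replogle et al.(2022)]{replogle} Replogle, J. M. et al. (2022). Mapping information-rich genotype-phenotype landscapes with genome-scale Perturb-seq. \emph{Cell} 185, 2559--2575.
\bibitem[Rothenh\"ausler et al.(2015)]{backshift} Rothenh\"ausler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. \emph{Adv. Neural Inf. Process. Syst.} 28.
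\bibitem[Sarkar and Stephens(2021)]{sarkar} Sarkar, A. and Stephens, M. (2021). Separating measurement and expression models clarifies confusion in single-cell RNA sequencing analysis. \emph{Nat. Genet.} 53, 770--777.
\bibitem[Teicher(1961)]{teicher} Teicher, H. (1961). Identifiability of mixtures. \emph{Ann. Math. Statist.} 32, 244--248.
\bibitem[Torgovitsky(2015)]{torgovitsky} Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.
\bibitem[van den Dries(1998)]{vdd} van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\bibitem[van den Dries et al.(1994)]{dmm} van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} 140, 183--205.
\bibitem[Zhang and Li(2026)]{zhang} Zhang, Y. and Li, H. (2026). Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.
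\end{thebibliography}

\end{document}
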